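\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{tm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ex}{Example}
\newcommand{\bsquare}{\hbox{\rule{6pt}{6pt}}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\Stab}{Stab}
\def\ci{\perp\!\!\!\perp}

\begin{document}

\begin{frontmatter}
\title{Reversibility of Integer Modular Additive Noise Models for Every Modulus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An additive noise model $Y=f(X)+e$ reveals the causal direction unless a model of the same form also holds from $Y$ to $X$. Suzuki, Inazumi, Washio and Shimizu stated a criterion for this reversibility when the modulus is a prime power, $f$ is injective and $X$ takes every value. For affine $f$, we remove all three assumptions and determine the reversible models on arbitrary finite abelian groups. For non-affine $f$, their criterion turns out to be neither necessary nor sufficient. We replace it by a criterion for every modulus, every injective $f$ and every aperiodic noise, which becomes an explicit list when the modulus is prime. We also obtain criteria for arbitrary $f$ when the noise probabilities avoid certain cubic equations.
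\end{abstract}
\end{frontmatter}

\section{Introduction}

We study when the joint distribution of two cyclic random variables tells us which of them is the cause. Let $X,Y$ take values in $\Z_m$, the integers modulo $m\ge2$, and suppose that
\begin{equation}\label{fw}
Y=f(X)+e,\qquad e\ci X .
\end{equation}
This is the bivariate integer modular acyclic additive noise (IMAN) model. It is called \emph{reversible} if, for some function $g$, we also have
\begin{equation}\label{bw}
X=g(Y)+h,\qquad h\ci Y .
\end{equation}
The causal direction is identifiable exactly when the model is not reversible. This principle goes back to Shimizu et al.~\cite{lingam} and Hoyer et al.~\cite{hoyer} for real variables, and to Peters et al.~\cite{peters} for discrete ones.

Suzuki et al.~\cite{suzuki} asked for the exact reversible cases. Their main theorem gives a condition on the distributions of $X$ and $e$, assuming that $m$ is a prime power, $f$ is injective and $X$ takes every value. They observed that the condition fails for $m=6$.

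This paper makes three contributions.
\begin{enumerate}
\item For affine $f$, we determine all reversible models, with no assumption on the modulus, on injectivity or on the supports (Theorem~\ref{th1}). The two variables may lie in different finite abelian groups. For instance, if $f$ is an affine bijection of $\Z_m$ and all probabilities are positive, the model is reversible if and only if the least periods of the distributions of $X$ and $e$ are coprime.
\item For non-affine injective $f$, we show that the condition of \cite{suzuki} fails in both directions. We prove a criterion for every modulus and every aperiodic noise (Theorem~\ref{th2}), and settle prime moduli completely (Theorem~\ref{th3}).
\item For arbitrary $f$, we determine the reversible models under support conditions and an explicit genericity condition on the noise alone (Theorem~\ref{th4}).
\end{enumerate}

Section 2 reviews earlier results. Section 3 states the theorems and gives examples, and Section 4 lists the cases that remain open. The longer proofs are in the appendices.

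\section{Related Works and Discussion}

For real variables with smooth densities, Zhang and Hyv\"arinen~\cite{zhang} listed the possible reversible models. Peters et al.~\cite{peters} characterized reversibility for integer variables of finite support. For cyclic variables they gave necessary conditions, and noted that a uniform $X$ with an affine bijection $f$ is reversible. Their arXiv preprint conjectures that a cyclic model is never reversible if $f$ is non-constant and $X,Y,e$ are non-uniform and non-degenerate. Theorems~\ref{th2} and~\ref{th4} prove this in broad cases, and Example~\ref{ex5} shows that some additional hypothesis is needed. Related models for categorical data have been shown to be identifiable outside a null set of parameters \cite{ni,fo}. Our aim is to describe the exceptional set itself.

Inazumi et al.~\cite{inazumi} treated $m=2$. The closest work is Theorem~1 of Suzuki et al.~\cite{suzuki}, and we know of no later extension of it. Write $p,q$ for the distributions of $X,e$, and $c^*$ for the least period of the support of $q$. Under the three assumptions above, it asserts that reversibility is equivalent to
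\begin{equation}\label{old}
p\text{ has period }c^*,\quad\text{or}\quad q\text{ has period }c^*\text{ and }P_{c^*}\text{ holds}.
\end{equation}
Here $P_d$ means that the conditional distributions of $X$ on the residue classes modulo $d$ are translates of one another. We take this notion of a \emph{balanced} distribution from \cite{suzuki}.

That statement needs two corrections. First, the argument in \cite{suzuki} replaces $X$ by $f(X)$. This preserves (\ref{bw}) for an affine bijection, but not for a general one (Examples~\ref{ex3} and~\ref{ex4}). Second, $c^*$ must be replaced by a different divisor of $m$ unless the support of $q$ is a residue class (Example~\ref{ex2}). The corrected statement is the prime power case of Corollary~\ref{cr1}.

Several of our tools have precedents. Taking convolution powers of a solution is a familiar device in work on the Skitovich--Darmois theorem on groups \cite{feldman}. The condition on $f$ in Theorem~\ref{th2}(ii) is a form of permutation equivalence of circulant matrices \cite{wz}, and the Sylow argument in Theorem~\ref{th3} is standard in such isomorphism problems \cite{babai}. The elimination of unknown distributions in Theorem~\ref{th4} is a discrete analogue of the differentiation in \cite{hoyer}; see also \cite{js}.

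\section{Analysis on Bi-variate Identifiability}

Let $X$ take values in a finite abelian group $G$, and let $e,Y$ take values in a finite abelian group $H$. We write $p,q,r$ for the distributions of $X,e,Y$ and $\cX,S,\cY$ for their supports. The \emph{posterior} at $y\in\cY$ is the distribution of $X$ given $Y=y$. The model is reversible if and only if all posteriors are translates of one distribution $s$, that is,
\begin{equation}\label{rev}
p(x)\,q(y-f(x))=r(y)\,s(x-g(y))\qquad(x\in G,\ y\in H).
\end{equation}
Then $s$ is the distribution of $h$, and we write $T$ for its support. We are free to add a constant to $g$ and translate $s$ accordingly.

The symbol $\propto$ denotes equality up to a positive constant factor. Put $\Stab(p)=\{w:p(\cdot+w)=p\}$. We call $p$ \emph{$A$-invariant} if $A\subseteq\Stab(p)$. For a subgroup $K$, we call $p$ \emph{$K$-balanced} if there is a distribution $\pi$ on $K$ such that every coset of $K$ of positive probability contains a point $u$ with $p(u+t)\propto\pi(t)$, $t\in K$. The same terms apply to $q$.

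When $G=H=\Z_m$, we use three divisors of $m$:
\begin{itemize}
\item $a$ is the least period of $p$, so $\Stab(p)=a\Z_m$;
\item $b$ is the least period of $q$, and $q$ is \emph{aperiodic} if $b=m$;
\item $c$ is the largest divisor of $m$ such that $S$ lies in one residue class modulo $c$.
\end{itemize}
Thus $S-S$ generates $c\Z_m$, and $c$ divides $b$. For $p>0$, condition $P_c$ says that $p$ is $c\Z_m$-balanced.

\subsection{Affine Functions}

Let $f(x)=\phi(x)+y_0$, where $\phi:G\to H$ is a homomorphism. Absorbing $y_0$ into $e$, we may take $f=\phi$. We begin with two lemmas, in which the model is reversible and $0\in T$. For $u\in G$ and $v\in H$, put
\[
F_{u,v}(t)=p(u+t)\,q(v-\phi(t))\qquad(t\in G),
\]
and call $(u,v)$ \emph{aligned} if $F_{u,v}\propto s$. By (\ref{rev}), the pair
\[
(u_y,v_y):=\bigl(g(y),\,y-\phi(g(y))\bigr)
\]
is aligned for every $y\in\cY$. The first lemma separates $p$ from $q$ on $T$. The second extends the separation to a subgroup.

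\begin{lm}[Exchange]\label{l1}
If $(u,v)$ and $(u',v')$ are aligned, then so is $(u,v')$. Moreover, as functions of $t\in T$,
\[
p(u+t)\propto p(u'+t),\qquad q(v-\phi(t))\propto q(v'-\phi(t)).
\]
\end{lm}
Proof. See Appendix A.\hfill$\bsquare$

\begin{lm}[Extension]\label{l2}
Let $K$ be the subgroup generated by $T$. For all $y,y'\in\cY$,
\[
p(u_y+\cdot)\propto p(u_{y'}+\cdot)\ \text{on }K,\qquad
q(v_y+\cdot)\propto q(v_{y'}+\cdot)\ \text{on }\phi(K).
\]
\end{lm}
Proof. See Appendix B.\hfill$\bsquare$

\begin{tm}[Reversibility for affine functions]\label{th1}
Let $G,H$ be finite abelian groups, let $f=\phi+y_0$ be affine, and let $p,q$ be arbitrary. The model is reversible if and only if there are subgroups $A\subseteq K\subseteq G$ and $B\subseteq H$ such that
\begin{enumerate}
\item[(a)] $Y$ determines the coset $X+K$;
\item[(b)] $p$ is $K$-balanced and $q$ is $\phi(K)$-balanced;
\item[(c)] $p$ is $A$-invariant, $q$ is $B$-invariant, and $\phi(A)+B=\phi(K)$.
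\end{enumerate}
In that case one may take $K$ to be generated by the differences of the points in the support of any one posterior, with $A=K\cap\Stab(p)$ and $B=\phi(K)\cap\Stab(q)$.
\end{tm}
Proof. See Appendix C.\hfill$\bsquare$

\medskip
By the last sentence, the criterion can be checked without a search over subgroups. For IMAN models it takes an arithmetic form.

\begin{cor}\label{cr1}
Let $m$ be any modulus, $f$ an affine bijection of $\Z_m$, and $p>0$. The model is reversible if and only if
\[
\gcd(a,b)\text{ divides }c\quad\text{and}\quad P_c\text{ holds}.
\]
In particular, if $q>0$, it is reversible if and only if $\gcd(a,b)=1$.
\end{cor}
Proof. The automorphism $\phi$ maps every subgroup of $\Z_m$ onto itself. The posterior at $y$ has support $f^{-1}(y-S)$, so the subgroups named in Theorem~\ref{th1} are $K=c\Z_m$, $A=K\cap a\Z_m$ and $B=b\Z_m$. Since $S$ lies in one coset of $K$, condition (a) holds and $q$ is $K$-balanced. Hence (b) is $P_c$. Since $B\subseteq K$, the equality $A+B=K$ is equivalent to $K\subseteq a\Z_m+b\Z_m$, that is, to $\gcd(a,b)\mid c$. If $q>0$, then $c=1$ and $P_1$ always holds.\hfill$\bsquare$

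\medskip
If $m$ is a prime power, then $\gcd(a,b)=\min(a,b)$. As $a\mid c$ implies $P_c$, we recover (\ref{old}) with $c$ in place of $c^*$. The example modulo $6$ in \cite{suzuki} is the case $a=2$, $b=3$. Applied to the pair $(f(X),Y)$, the corollary also answers the question analyzed in the proof in \cite{suzuki}, for every injective $f$ and every $m$.

\begin{ex}[$m=12$]\rm
Let $f(x)=x$. Let $p$ repeat the weights $(1,3,2,6)$ and $q$ repeat the weights $(1,0,2,0,0,0)$. Then $(a,b,c)=(4,6,2)$ and $P_2$ holds. The model is reversible, although neither $p$ nor $q$ has period $c$.
\end{ex}

\begin{ex}[$m=3$]\label{ex2}\rm
Let $f(x)=x$, $p\propto(2,1,1)$ and $q\propto(1,1,0)$. Then $c^*=3$, so (\ref{old}) holds trivially. But the posteriors at $1$ and $2$ are $(\frac23,\frac13,0)$ and $(0,\frac12,\frac12)$, so the model is not reversible. This agrees with Corollary~\ref{cr1}, where $c=1$, and also with Lemma~2 of \cite{suzuki}.
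\end{ex}

\subsection{Injective Functions}

For a non-affine function, the answer depends on $f$ as well as on $p$ and $q$.

\begin{tm}[Reversibility for injective functions]\label{th2}
Let $m$ be any modulus, $f:\Z_m\to\Z_m$ injective, and $p>0$.
\begin{enumerate}
\item[(i)] If the model is reversible, then $r$ has period $c$. In particular, $Y$ is uniform if $c=1$.
\item[(ii)] Let $q$ be aperiodic. The model is reversible if and only if the distribution of $f(X)$ has period $c$ and the functions $Q_y(x)=q(y-f(x))$, $y\in\Z_m$, are translates of one another.
\item[(iii)] Let the positive values of $q$ be distinct. The model is reversible if and only if the distribution of $f(X)$ has period $c$ and $f^{-1}(z+c)-f^{-1}(z)$ does not depend on $z$.
\end{enumerate}
\end{tm}
Proof. See Appendix D.\hfill$\bsquare$

\medskip
Part (i) proves the conjecture of \cite{peters} for injective $f$ with $p>0$ and $c=1$. For $c=1$, the condition in (iii) says that $X$ is uniform and $f$ is affine.

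\begin{ex}[$m=5$]\label{ex3}\rm
Let $p$ be uniform, let $q\propto(1,2,3,4,5)$, and let $f$ exchange $0$ and $1$ and fix the other points. Then (\ref{old}) holds, but by (iii) the model is not reversible.
\end{ex}

\begin{ex}[Periodic noise]\label{ex4}\rm
The equivalence in (ii) fails for every $q$ with $b<m$. Put $n=m/b$ and define $f(i+nj)=j+bi$ for $0\le i<n$, $0\le j<b$. Then $f$ is a bijection and $f(x+n)\equiv f(x)+1\pmod b$. Let $p>0$ have period $n$, with $p(0)\ne p(1)$. Since
\[
p(x+ny)\,q(y-f(x+ny))=p(x)\,q(-f(x)),
\]
the model is reversible. Yet $f(X)$ takes the values $0$ and $b$ with different probabilities, so its distribution does not have period $c$. In particular, $m=4$, $f=(0,2,1,3)$ and $p=q\propto(1,2,1,2)$ give a reversible model that violates (\ref{old}).
\end{ex}

For a prime modulus every non-uniform noise is aperiodic, and the condition on $f$ can be solved.

\begin{tm}[Reversibility for prime moduli]\label{th3}
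Let $m$ be prime, $p>0$, and $f:\Z_m\to\Z_m$ non-constant. Assume that $f$ is injective or that $q$ has a zero. The model is reversible if and only if $f$ is injective and one of the following holds.
\begin{enumerate}
\item[1.] $q$ is uniform or a point mass.
\item[2.] $p$ is uniform and $f$ is affine.
\item[3.] $p$ is uniform and $q$ takes exactly two values. For one of its two level sets $D$, the sets $y-D$ $(y\in\Z_m)$ are the singletons, the hyperplanes of a finite projective space, or the blocks of the $2$-$(11,5,2)$ design. Moreover, $f=\sigma\circ f_0$, where $f_0$ is an affine bijection and $\sigma$ is a permutation of $\Z_m$ that permutes these sets.
\end{enumerate}
\end{tm}
Proof. See Appendix E.\hfill$\bsquare$

\medskip
For example, noise uniform on $\{0,1,3\}\subset\Z_7$ gives the Fano plane. It has $168$ automorphisms, while $\Z_7$ has only $42$ affine bijections, so non-affine functions do occur in case 3.

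\subsection{Arbitrary Functions}

Call $q$ \emph{generic} if, for $i,j,k\in S$, the product $q(i)q(j)q(k)$ determines the multiset $\{i,j,k\}$. Among distributions with a given support, this excludes finitely many cubic hypersurfaces, which depend on neither $p$ nor $f$. For generic $q$, products of two positive values also determine their indices, and the positive values are distinct.

The \emph{support graph} is the bipartite graph on $\cX$ and $\cY$ in which $x\sim y$ when $P(X=x,Y=y)>0$.

\begin{tm}[Reversibility for generic noise]\label{th4}
Let $q$ be generic, and let $f$ be any function that is not constant on $\cX$.
\begin{enumerate}
\item[(i)] Let $G=H=\Z_m$, let $r>0$, and let the support graph be connected. The model is reversible if and only if $p$ is uniform and $f$ is an affine bijection.
\item[(ii)] Let $G,H$ be finite abelian groups with $|H|\ge3$, and let $q>0$. The model is reversible if and only if for every $y\in H$ there is $\gamma_y\in\Stab(p)$ such that $f(x+\gamma_y)=f(x)+y$ for all $x\in\cX$.
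\end{enumerate}
\end{tm}
Proof. See Appendix F.\hfill$\bsquare$

\medskip
If $f$ is constant on $\cX$, then $X\ci Y$ and the model is reversible. Reducing $Y$, $f$ and $e$ modulo $\Stab(q)$ changes no posterior. Part (ii) therefore also covers positive periodic noise that is generic on a quotient of order at least three.

\begin{ex}\label{ex5}\rm
Genericity cannot be dropped. Let $m=3$, $f=(0,0,1)$, $p\propto(1,2,1)$ and $q\propto(1,2,4)$. The rows of the joint distribution for $y=0,1,2$ have weights $(1,2,4)$, $(2,4,1)$ and $(4,8,2)$. The model is reversible, although $p,q,r$ are all positive and non-uniform.

Nor can $|H|\ge3$ be dropped. Let $G=\Z_4$, $H=\Z_2$, $f=(0,1,1,0)$, $p\propto(1,1,2,2)$ and $q\propto(1,2)$. The rows have weights $(1,2,4,2)$ and $(2,1,2,4)$, so the model is reversible, but $\Stab(p)=\{0\}$.
\end{ex}

\section{Discussion and Conclusion}

For affine functions, Theorem~\ref{th1} settles reversibility on all finite abelian groups. It also explains the role of prime powers in \cite{suzuki}. Reversibility needs the symmetries of the cause and of the noise to generate a certain subgroup together. When the subgroups form a chain, one of the two must generate it alone.

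For non-affine functions our description is not complete. If $f$ is injective, $p>0$ and $1<b<m$, we have only the necessary condition of Theorem~\ref{th2}(i), except where Theorem~\ref{th4}(ii) applies to the quotient. Non-affine models in which $f$ is not injective or $p$ has zeros remain open outside Theorems~\ref{th3} and~\ref{th4}. Examples~\ref{ex4} and~\ref{ex5} show that further reversible models exist beyond the hypotheses of our theorems.

\appendix

\section{Proof of Lemma~\ref{l1}}

For any $u,v$, put $y=\phi(u)+v$. Equation (\ref{rev}) at $x=u+t$ gives
\begin{equation}\label{F}
F_{u,v}(t)=r(y)\,s(t+u-g(y)).
\end{equation}
So every $F_{u,v}$ is either zero or a positive multiple of a translate of $s$.

For a function $F$ that is positive on $T$, let $[F]\in\mathbb R^T$ be the vector $\log F|_T$ minus its mean. Then $[FF']=[F]+[F']$, and $[F]=[F']$ if and only if $F\propto F'$ on $T$.

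As $(u,v)$ and $(u',v')$ are aligned, the four functions in the lemma are positive on $T$. Hence so are $F_{u,v'}$ and $F_{u',v}$. By (\ref{F}), each of these two has support of size $|T|$. Its support is therefore $T$, and its values there are a constant times a rearrangement of those of $s$. In the Euclidean norm,
\[
\|[F_{u,v'}]\|=\|[F_{u',v}]\|=\|[s]\|.
\]
Put $\delta=[p(u+\cdot)]-[p(u'+\cdot)]$. From $[F_{u,v}]=[F_{u',v'}]=[s]$ we get $[F_{u,v'}]=[s]+\delta$ and $[F_{u',v}]=[s]-\delta$. The parallelogram law gives
\[
2\|[s]\|^2=2\|[s]\|^2+2\|\delta\|^2,
\]
so $\delta=0$. This is the claim for $p$, and the claim for $q$ follows from $F_{u,v}\propto F_{u',v'}$. Finally, $[F_{u,v'}]=[s]$ and both functions vanish outside $T$, so $(u,v')$ is aligned.\hfill$\bsquare$

\section{Proof of Lemma~\ref{l2}}

We construct a second reversible model whose backward noise has support $K$, apply Lemma~\ref{l1} to it, and return to the original model.

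\medskip\noindent(1) \emph{Three independent variables.}
Let $L=\Stab(s)$. By (\ref{F}), a pair $(u,v)$ is aligned if and only if $y=\phi(u)+v$ lies in $\cY$ and $u-g(y)\in L$. In that case $F_{u,v}=r(y)s$, so $r(y)=p(u)q(v)/s(0)$.

Let $\ell$ be uniform on $L$ and independent of $(Y,h)$, and put
\[
U=g(Y)+\ell,\qquad V=Y-\phi(U).
\]
The pair $(U,V)$ is always aligned, and for aligned $(u,v)$,
\[
P(U=u,V=v)=\frac{r(\phi(u)+v)}{|L|}=\frac{p(u)q(v)}{|L|\,s(0)}.
\]
By Lemma~\ref{l1}, the aligned pairs form a Cartesian product. Hence $U\ci V$. Given $(Y,\ell)$, the variable $h'=h-\ell$ has distribution $s$. So $U,V,h'$ are mutually independent, and
\[
X=U+h',\qquad e=V-\phi(h').
\]

\noindent(2) \emph{A second model.}
Let $h_N$ be independent of $(Y,\ell)$, with the $N$-fold convolution $s^{*N}$ as its distribution. Put
\[
X_N=U+h_N,\qquad e_N=V-\phi(h_N).
\]
Let $\chi$ and $\psi$ be characters of $G$ and $H$. Write $\psi^*(t)=\psi(-\phi(t))$ and $\hat s(\chi)=E\chi(h)$. Then
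\begin{align*}
E[\chi(X_N)\psi(e_N)]&=E\chi(U)\,E\psi(V)\;\hat s(\chi\psi^*)^N,\\
E\chi(X_N)\,E\psi(e_N)&=E\chi(U)\,E\psi(V)\,\bigl(\hat s(\chi)\hat s(\psi^*)\bigr)^N.
\end{align*}
These agree for $N=1$, because $X\ci e$. Thus either $E\chi(U)E\psi(V)=0$ or $\hat s(\chi\psi^*)=\hat s(\chi)\hat s(\psi^*)$. In both cases they agree for every $N$, so $X_N\ci e_N$. We also have
\[
Y=\phi(X_N)+e_N,\qquad X_N=g(Y)+(\ell+h_N).
\]
This is a reversible model with the same $r$ and $g$. Its backward noise has distribution $s^{*N}$, since $s^{*N}$ is $L$-invariant.

As $0\in T$, we can fix $N$ so large that $s^{*N}$ has support $K$. Let $p_N,q_N$ be the distributions of $X_N,e_N$. Lemma~\ref{l1} for the second model gives constants $C,C'>0$ with
\[
p_N(u_y+\cdot)=C\,p_N(u_{y'}+\cdot)\ \text{on }K,\qquad
q_N(v_y+\cdot)=C'q_N(v_{y'}+\cdot)\ \text{on }\phi(K).
\]

\noindent(3) \emph{Return to $N=1$.}
Let $\alpha$ be the distribution of $U$, so that $p_N=\alpha*s^{*N}$ and $p=\alpha*s$. Define $\Delta(t)=\alpha(u_y+t)-C\alpha(u_{y'}+t)$ for $t\in K$. Since $s$ is supported in $K$, the first equality above says that $\Delta*s^{*N}=0$ on the group $K$. Taking Fourier transforms on $K$ gives $\hat\Delta\hat s^N=0$, hence $\hat\Delta\hat s=0$, hence $\Delta*s=0$. This means that $p(u_y+\cdot)=C\,p(u_{y'}+\cdot)$ on $K$.

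The same argument on the group $\phi(K)$, with the distributions of $V$ and $-\phi(h)$ in place of $\alpha$ and $s$, proves the claim for $q$.\hfill$\bsquare$

\section{Proof of Theorem~\ref{th1}}

Translating $q$ does not affect (a)--(c), so we take $f=\phi$.

\medskip\noindent(1) \emph{Sufficiency.}
Let $\pi$ on $K$ and $\kappa$ on $\phi(K)$ be the distributions given by (b). Fix $y\in\cY$ and a point $x$ in the support of its posterior. By (a), that support lies in $x+K$. Choose $u\in x+K$ and $v\in y-\phi(x)+\phi(K)$ with $p(u+\cdot)\propto\pi$ and $q(v+\cdot)\propto\kappa$. Then $y-\phi(u)-v\in\phi(K)$, so by (c) it equals $\phi(\xi)+\eta$ with $\xi\in A$ and $\eta\in B$. For $t\in K$,
\[
P(X=u+\xi+t,\,Y=y)=p(u+\xi+t)\,q(v+\eta-\phi(t))\propto\pi(t)\,\kappa(-\phi(t)).
\]
The last expression does not involve $y$, so all posteriors are translates of one distribution.

\medskip\noindent(2) \emph{Necessity.}
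Arrange that $0\in T$, and let $K$ be generated by $T$, or equivalently by $T-T$. This is the subgroup named in the theorem. We have $X=u_Y+h$ and $e=v_Y-\phi(h)$ with $h\in K$, which gives (a). It also shows that every coset of $K$ meeting $\cX$ contains some $u_y$, and that every coset of $\phi(K)$ meeting $S$ contains some $v_y$, with $y\in\cY$.

By Lemma~\ref{l2}, there are distributions $\pi$ on $K$ and $\kappa$ on $\phi(K)$ such that
\begin{equation}\label{prof}
p(u_y+\cdot)\propto\pi,\qquad q(v_y+\cdot)\propto\kappa\qquad\text{for all }y\in\cY.
\end{equation}
This gives (b). It follows that $A=K\cap\Stab(p)$ equals $\Stab(\pi)$, and that $B=\phi(K)\cap\Stab(q)$ equals $\Stab(\kappa)$.

For (c), it suffices to show that $\phi(t)\in\phi(A)+B$ for each $t\in T$. Fix $y\in\cY$ and put $y'=y+\phi(t)$. As $(u_y,v_y)$ is aligned and $0,t\in T$,
\[
P(X=u_y+t,\,Y=y')=p(u_y+t)\,q(v_y)>0 .
\]
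Hence $y'\in\cY$ and $u_y+t\in u_{y'}+T$. So $\xi:=u_{y'}-u_y$ lies in $K$, and $\eta:=v_{y'}-v_y=\phi(t)-\phi(\xi)$ lies in $\phi(K)$. By (\ref{prof}), $\pi(\xi+\cdot)\propto\pi$ and $\kappa(\eta+\cdot)\propto\kappa$. All four functions have total mass one, so $\xi\in A$ and $\eta\in B$. Thus $\phi(t)=\phi(\xi)+\eta\in\phi(A)+B$.\hfill$\bsquare$

\section{Proof of Theorem~\ref{th2}}

Here $r>0$, since $f$ is onto and $p>0$.

\medskip\noindent(i)
Assume (\ref{rev}). In the support graph,
\[
x\sim y\iff y-f(x)\in S\iff x-g(y)\in T .
\]
Every vertex has $k:=|S|$ neighbors, so $|T|=k$. Let $\rho=\log r$, and let $\omega$ equal $\log s$ on $T$ and $0$ elsewhere. Put $\nu(w)=|g^{-1}(w)|$, $\Sigma_q=\sum_{j\in S}\log q(j)$ and $\Sigma_s=\sum_{t\in T}\log s(t)$. Summing the logarithm of (\ref{rev}) over the neighbors of $y$, and over those of $x$, gives
\begin{align}
\sum_{x\sim y}\log p(x)+\Sigma_q&=k\rho(y)+\Sigma_s,\label{d1}\\
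k\log p(x)+\Sigma_q&=\sum_{y'\sim x}\rho(y')+(\omega*\nu)(x).\label{d2}
\end{align}
Counting the neighbors of $x$ gives $1_T*\nu\equiv k$. Hence $\widehat{1_T}\,\hat\nu$ vanishes at every nontrivial character. So does $\overline{\widehat{1_T}}\,\hat\omega\,\hat\nu$, which is the Fourier transform of
\[
W(w)=\sum_{t\in T}(\omega*\nu)(w+t).
\]
Thus $W$ is constant. Since $\sum_w\nu(w)=m$, its value is $k\Sigma_s$.

Now sum (\ref{d2}) over $x\sim y$, that is, over $x\in g(y)+T$, and compare with $k$ times (\ref{d1}). We obtain
\[
k^2\rho(y)=\sum_{i,j\in S}\rho(y-i+j).
\]
If $y$ maximizes $\rho$ on a coset of $c\Z_m$, then so does every $y-i+j$. As $S-S$ generates $c\Z_m$, the function $\rho$ is constant on each coset.

\medskip\noindent(ii)
Assume (\ref{rev}). If $g(y)=g(y')$, then $q(y-\cdot)\propto q(y'-\cdot)$, so $y=y'$ by aperiodicity. Thus $g$ is a bijection, and $\sum_y s(x-g(y))=1$ for every $x$.

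Fix $j\in S$. By (i), $r(y)=r(f(x)+j)$ whenever $y\sim x$. Summing (\ref{rev}) over $y$ therefore gives $p(x)=r(f(x)+j)$. Hence the distribution of $f(X)$ has period $c$.

Whenever that distribution has period $c$, the function $p$ is constant on the support of each $Q_y$, so the posterior at $y$ is $Q_y$. This completes the proof of necessity and also proves sufficiency.

\medskip\noindent(iii)
Here $q$ is aperiodic, so (ii) applies. Suppose that $Q_y=s(\cdot-g(y))$ for all $y$. For $j\in S$, the function $s$ takes the value $q(j)$ at exactly one point $t_j$, and so $f^{-1}(y-j)=g(y)+t_j$. Taking $y=z+i$ gives
\[
f^{-1}(z+i-j)-f^{-1}(z)=t_j-t_i\qquad(i,j\in S).
\]
The elements $w$ for which $f^{-1}(z+w)-f^{-1}(z)$ is independent of $z$ form a subgroup. It contains $S-S$, and hence $c$.

Conversely, suppose that $f^{-1}(z+c)-f^{-1}(z)=\theta$ for all $z$, and fix $j\in S$. Then $Q_y$ takes the value $q(j-nc)$ at $f^{-1}(y-j)+n\theta$ for $0\le n<m/c$, and vanishes elsewhere. So the $Q_y$ are translates of one another.\hfill$\bsquare$

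\section{Proof of Theorem~\ref{th3}}

Write $\tau(x)=x+1$. We use two published results.
\begin{itemize}
\item (Burnside; see \cite{mueller}.) For prime $m$, a permutation group of $\Z_m$ that contains $\tau$ is $2$-transitive or consists of affine maps.
\item (Kantor \cite{kantor}.) Consider a symmetric $2$-design with $v$ points and block size $k$, where $2\le k<v/2$. If its automorphism group is $2$-transitive on points, then it is the design of points and hyperplanes of a projective space, or the unique $2$-$(11,5,2)$ design, or $v=176$, or $v$ is a power of $4$.
\end{itemize}
The second rests on the classification of finite simple groups. It is used only to name the designs in case 3.

\medskip\noindent(1) \emph{Injectivity.}
Suppose that $q$ has a zero and the model is reversible. Put $\nu(w)=|\{y\in\cY:g(y)=w\}|$. Each $x$ has $|S|$ neighbors, so $1_T*\nu$ is constant. Thus one of $\widehat{1_T}$ and $\hat\nu$ vanishes at a nontrivial character. Since $1+z+\dots+z^{m-1}$ is irreducible over $\mathbb Q$, one of $1_T$ and $\nu$ is constant.

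A nonempty proper subset of $\Z_m$ has $m$ distinct translates. If $T=\Z_m$, then $f(x)+S=\cY$ for all $x$, and $f$ would be constant. So $T\ne\Z_m$ and $\nu\equiv1$, which means that $\cY=\Z_m$ and $g$ is a bijection. The sets $f(x)+S=g^{-1}(x-T)$ are then distinct for distinct $x$, and $f$ is injective.

\medskip\noindent(2) \emph{The form of $f$.}
From now on $f$ is injective. In case 1, $X$ is independent of $Y$ or a function of $Y$, so the model is reversible. Outside case 1 we have $b=m$ and $c=1$. By Theorem~\ref{th2}(ii), the model is then reversible if and only if $p$ is uniform and the $Q_y$ are translates of one another.

Let $\cF$ be the set of the $m$ distinct functions $q(y-\cdot)$. Let $\Gamma$ be the group of permutations $\sigma$ with $\cF\circ\sigma=\cF$. It contains $\tau$. Each $Q_y$ is non-constant and so has $m$ distinct translates. Hence the $Q_y$ are translates of one another if and only if the set $\cF\circ f$ is closed under translation, that is, $f\tau f^{-1}\in\Gamma$.

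In that case $\langle\tau\rangle$ and $f\langle\tau\rangle f^{-1}$ are Sylow $m$-subgroups of $\Gamma$. So $f\langle\tau\rangle f^{-1}=\sigma\langle\tau\rangle\sigma^{-1}$ for some $\sigma\in\Gamma$. The map $f_0=\sigma^{-1}f$ normalizes $\langle\tau\rangle$ and is therefore affine. Conversely, if $f=\sigma f_0$ with $\sigma\in\Gamma$ and $f_0$ affine, then $f\tau f^{-1}\in\sigma\langle\tau\rangle\sigma^{-1}\subseteq\Gamma$. In particular, cases 2 and 3 are reversible.

\medskip\noindent(3) \emph{The form of $q$.}
Suppose that $f=\sigma f_0$ as in (2) is not affine. Then $m\ge5$, and $\Gamma$ is $2$-transitive by Burnside's theorem. Its permutation character on $\Z_m$ is $1+\chi$, with $\chi$ irreducible of degree $m-1$.

The group also acts transitively on $\cF$ by $F\mapsto F\circ\sigma^{-1}$, with a character $\vartheta$ of degree $m$. Its number of orbits on $\cF\times\Z_m$ is $\langle1+\chi,\vartheta\rangle\le2$. The value $F(z)$ is constant on each orbit, so $q$ takes exactly two values.

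Let $D$ be the level set with $|D|<m/2$. Then $\Gamma$ permutes the $m$ sets $y-D$. If $|D|\ge2$, these sets form a symmetric $2$-design by $2$-transitivity. As $m$ is prime, Kantor's theorem leaves only the designs in case 3.\hfill$\bsquare$

\section{Proof of Theorem~\ref{th4}}

\noindent(i)
Sufficiency follows from Corollary~\ref{cr1}. Assume (\ref{rev}). We first show that distinct $y,y'$ have distinct posteriors. Suppose they have the same one, with support $J$. For $x,x'\in J$,
\[
q(y-f(x))\,q(y'-f(x'))=q(y'-f(x))\,q(y-f(x'))>0 .
\]
Genericity and $y\ne y'$ force $f(x)=f(x')$. So $f$ takes a single value $w$ on $J$. The neighbors of any point of $J$ are the points of $w+S$. Each of these is adjacent to all of $J$, and has only $|T|=|J|$ neighbors. Hence $J$ and $w+S$ form a connected component. Then $J=\cX$ and $f$ is constant on $\cX$, a contradiction.

Thus the $m$ posteriors are distinct translates of $s$. It follows that $g$ is a bijection, $\Stab(s)=\{0\}$, and $\cX=g(\Z_m)+T=\Z_m$. If $f(x)=f(x')$, then (\ref{rev}) gives $s(x-\cdot)\propto s(x'-\cdot)$, so $x=x'$. Hence $f$ is injective.

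Two values of $Y$ with a common neighbor are congruent modulo $c$, so connectedness gives $c=1$. Theorem~\ref{th2}(iii) completes the proof.

\medskip\noindent(ii)
If the $\gamma_y$ exist, then $p(x+\gamma_y)\,q(y-f(x+\gamma_y))=p(x)\,q(-f(x))$ for all $x$ and $y$, so the model is reversible.

Conversely, assume (\ref{rev}) with $g(0)=0$, and let $A$ be generated by $g(H)$. Since $q>0$, every posterior has support $\cX$. So $T=\cX$, and this set is a union of cosets of $A$.

\medskip\noindent(1) \emph{A local alternative.}
Fix $z\in\cX$ and put $\varphi(y)=f(z-g(y))$. Equation (\ref{rev}) at $(z-g(y'),y)$ reads
\[
p(z-g(y'))\,q(y-\varphi(y'))=r(y)\,s(z-g(y)-g(y')),
\]
and all factors are positive. Let $y_1,y_2,y_3$ be distinct, and write $\varphi_i=\varphi(y_i)$. Multiply the equation over $(y,y')=(y_1,y_2),(y_2,y_3),(y_3,y_1)$, and divide by the product over the three reversed pairs. The factors involving $p,r,s$ cancel, leaving
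\[
q(y_1-\varphi_2)\,q(y_2-\varphi_3)\,q(y_3-\varphi_1)=q(y_2-\varphi_1)\,q(y_3-\varphi_2)\,q(y_1-\varphi_3).
\]
By genericity, $y_1-\varphi_2$ is one of the three arguments on the right. It is not the second, so
\[
\varphi_1+y_1=\varphi_2+y_2\quad\text{or}\quad\varphi_2=\varphi_3 .
\]
Suppose that the first equality fails for some $y_1,y_2$. Then $\varphi_3=\varphi_2$ for every other $y_3$, and $\varphi_3=\varphi_1$ by symmetry. As $|H|\ge3$, the function $\varphi$ is constant.

Thus there is a unique $\varepsilon(z)\in\{0,1\}$ such that $f(z-g(y))+\varepsilon(z)y$ is independent of $y$. Taking $z=x+g(y)+g(y')$, we get
\begin{equation}\label{eps}
f(x+g(y'))-f(x+g(y))=\varepsilon\bigl(x+g(y)+g(y')\bigr)\,(y'-y)\qquad(x\in\cX).
\end{equation}

\noindent(2) \emph{$\varepsilon$ is constant on cosets of $A$.}
For $x\in\cX$ and distinct $y_1,y_2,y_3$, put $\varepsilon_{ij}=\varepsilon(x+g(y_i)+g(y_j))$. Adding three instances of (\ref{eps}) gives
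\[
\varepsilon_{12}(y_2-y_1)+\varepsilon_{23}(y_3-y_2)+\varepsilon_{31}(y_1-y_3)=0 .
\]
The three differences are nonzero and sum to zero, so no one or two of them sum to zero. Hence the three coefficients are equal. Since $x$ is arbitrary, $\varepsilon_{31}=\varepsilon_{23}$ shows that $\varepsilon$ is invariant under translation by $g(y_1)-g(y_2)$. These differences generate $A$. So (\ref{eps}) becomes
\[
f(x+g(y))=f(x)+\varepsilon(x)\,y .
\]

\noindent(3) \emph{Comparison of cosets.}
Dividing (\ref{rev}) at $(x+g(y),y)$ by (\ref{rev}) at $(x,0)$ gives
\[
\frac{p(x+g(y))}{p(x)}\cdot\frac{q\bigl((1-\varepsilon(x))y-f(x)\bigr)}{q(-f(x))}=\frac{r(y)}{r(0)} .
\]
Let $Z\subseteq\cX$ be a coset of $A$. If $\varepsilon=1$ on $Z$, the second fraction is $1$. If $\varepsilon=0$ on $Z$, then $f$ has a constant value $f_Z$ there. In both cases the first fraction is constant on $Z$. Its product over $x\in Z$ is $1$, so it equals $1$. Hence $g(y)\in\Stab(p)$.

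It also follows that $r$ is uniform if $\varepsilon=1$ on $Z$, while $r=q(\cdot-f_Z)$ if $\varepsilon=0$ on $Z$. The values of $q$ are distinct. So if $\varepsilon=0$ on one coset, then $\varepsilon=0$ on all of them, with the same $f_Z$, and $f$ is constant on $\cX$. This is excluded. Therefore $\varepsilon\equiv1$, and we can take $\gamma_y=g(y)$.\hfill$\bsquare$

\end{document}
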